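# Selecting Distances in a Convex Polygon by Matrix Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a matrix *sorted* if its entries increase along every row and every column. We show that the $\binom n2$ distances between the vertices of a convex $n$-gon, given in boundary order, can be partitioned in $O(n)$ time into fewer than $9n$ sorted matrices. This holds on a real RAM for every fixed norm in which two distances can be compared in constant time. Using the partition, we find the $K$th smallest or $K$th largest distance deterministically in $O(n\log(2+K/n))$ time. For the Euclidean norm we prove a matching lower bound for algebraic computation trees, for every $K$ from a constant multiple of $n$ up to the median. The best earlier bound we know for the median distance is $O(n^{4/3})$, the same as for arbitrary planar point sets. The partition also gives $O(hn\log n)$ time Euclidean distance selection for $n$ points given as $h$ convex polygons, and it shows that a convex $n$-gon has at most $(\frac12+o(1))\,n\log_2 n$ unit distances.

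**Key Words.** Distance selection, Convex polygon, Totally monotone matrix, Sorted matrix, Unit distances, Unit-disk graphs.

## 1. Introduction

The distance selection problem for a set of $n$ points in the plane asks for the $K$th smallest, or the $K$th largest, of the $\binom n2$ interpoint distances, counted with multiplicity. Agarwal *et al.* [1] and Katz and Sharir [16] solved it in time $n^{4/3}\log^{O(1)}n$. Chan and Zheng [11] reached $O(n^{4/3})$ with a randomized algorithm, and Wang [21] recently did so deterministically. The $K$th smallest distance can also be found in $O(n\log n+n^{2/3}K^{1/3}\log n)$ expected time [20].

It is natural to expect better when the points are the vertices of a convex polygon. Aggarwal, Klawe, Moran, Shor, and Wilber [3] observed that the distances then form a totally monotone matrix, and they used this to find all farthest neighbors in linear time. Their paper led to a series of selection algorithms for such matrices, by Kravets and Park [17], Mansour *et al.* [18], Agarwal and Sen [2], and Chan [9], [10]. These do well at the extreme ranks: the $K$ smallest entries of a Monge matrix can be listed in $O(n+K)$ expected time [9]. For a general rank in a totally monotone matrix, however, the bound is $n^{4/3}\log^{O(1)}n$ [10], and the exponent cannot be lowered. As far as we know, convexity has so far given no saving for the median distance. For example, the recent $k$-center algorithm of Tkachenko and Wang [19] for points in convex position uses distance selection for general point sets.

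The difficulty is multimodality. If the distances from each vertex first rose and then fell, they would form $2n$ sorted lists, and the algorithm of Frederickson and Johnson [12] would apply. But Avis *et al.* [5] constructed convex polygons in which a constant fraction of the vertices each see $\Omega(n)$ local maxima. The rows of the distance matrix can therefore break into $\Omega(n^2)$ monotone runs.

We show that the matrix nevertheless always consists of $O(n)$ sorted pieces. The main results are the following.

(i) In any fixed norm, the pairs of vertices of a convex $n$-gon can be partitioned in $O(n)$ time into fewer than $9n$ products of two arcs, on each of which the distances form a sorted matrix (Theorem 4.3).

(ii) In any fixed norm, the $K$th smallest or largest distance can be found deterministically in $O(n\log(2+K/n))$ time (Theorem 5.3).

(iii) In the Euclidean norm this is optimal among algebraic computation trees for every $K$ between $Cn$ and the median, where $C$ is an absolute constant (Theorem 3.1). For smaller $K$ the running time is linear.

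Besides total monotonicity we use one geometric fact, which comes from work on the Erdős–Moser problem of bounding the number of unit distances in a convex polygon. Füredi [14] proved a bound of $O(n\log n)$, and Brass and Pach [8] gave a short recursive proof. Amol Aggarwal [4] improved the bound to $n\log n+4n$ and isolated two properties of the distance matrix, which he called the diagonal property and the obtuse angle property. Our hypotheses are versions of these two. What is new is that they force a partition into linearly many sorted blocks arranged along binary trees, and that the partition can be found with a linear number of comparisons. Once it is known, we select using the techniques of Frederickson and Johnson [12], [13].

The remaining sections are arranged as follows. Section 2 defines obtuse matrices and reduces polygons to them. Section 3 proves the lower bound. Section 4 gives the partitioning algorithm, and Section 5 the selection algorithm. Section 6 applies the partition to unit-disk graphs, to unit distances, and to unions of convex polygons.

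Throughout, logarithms are to base 2 and algorithms run on a real RAM. A convex polygon has no three collinear vertices and is given as an array in counterclockwise order. The norm $\|\cdot\|$ is fixed, and we assume that a distance can be compared with another distance or with a given number in constant time. The Euclidean norm is written $|\cdot|$.

## 2. The Matrix Partition Problem

A *staircase matrix* $A$ of *size* $N$ has positions $1,\dots,N$, each of which is either a *row* or a *column*. It has a real entry $A(i,j)$ whenever row $i$ precedes column $j$. Entries are not stored but are evaluated when needed. Given rows $i,i'$ and columns $j',j$ with $i<i'<j'<j$, write

$$a=A(i,j),\qquad b=A(i,j'),\qquad c=A(i',j),\qquad d=A(i',j').$$

We call $A$ *obtuse* if the following hold for all such choices.

- (T1) If $c\le a$ then $d\le b$.
- (T2) If $b\le a$ then $d\le c$.
- (O) $a<\max(b,c)$.

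Up to conventions about order and ties, (T1) and (T2) say that $A$ and its transpose are totally monotone. Both follow from the Monge inequality $a+d\le b+c$.

A *block* is a rectangular submatrix all of whose entries exist. It is *sorted* if its entries increase strictly along every row and column, possibly after the order of the rows or of the columns is reversed. For adjacent intervals of positions $X$ and $Y$, with $X$ first, let $A[X;Y]$ be the possibly empty block formed by the rows in $X$ and the columns in $Y$.

Consider a binary tree whose leaves are $1,\dots,N$ from left to right. To an internal node whose children have leaf sets $X$ and $Y$ we attach the block $A[X;Y]$. These blocks partition $A$, since $A(i,j)$ belongs to the block of the lowest common ancestor of $i$ and $j$ and to no other. If all the blocks are sorted we call the tree a *sorting tree*. The *partition problem* is to find a sorting tree.

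**LEMMA 2.1.** *In $O(n)$ time the distances of a convex $n$-gon can be partitioned into*

- *fewer than $n$ sorted blocks with one row each;*
- *24 obtuse matrices of total size $6n$, in each of which all rows precede all columns; and*
- *8 further obtuse matrices of total size $2n$, each of size at most $n$.*

*In each part the rows correspond, in order, to consecutive vertices, and so do the columns.*

PROOF. By John's theorem [15] we may choose coordinates so that $|x|\le\|x\|\le\sqrt2\,|x|$. For each $x\ne0$ there is a vector $g_x$ with $\langle g_x,x\rangle=\|x\|$ and $\langle g_x,y\rangle\le\|y\|$ for all $y$. Consequently,

$$\langle g_x,y\rangle>0\quad\text{implies}\quad\|x+y\|>\|x\|.\tag{1}$$

Since $|g_x|\le\sqrt2$ and $\langle g_x,x\rangle\ge|x|$, the angle between $g_x$ and $x$ is at most $\pi/4$.

Let $\theta(p)\in[0,2\pi)$ be the direction of the edge leaving vertex $p$. For $0\le k\le7$ let the arc $V_k$ consist of the vertices with $k\pi/4\le\theta(p)<(k+1)\pi/4$. If $p,q,q'$ occur in this order in one arc, then $q-p$ and $q'-q$ make an angle less than $\pi/4$, so $\|q'-p\|>\|q-p\|$ by (1). Thus the distances from a vertex to the later vertices of its arc form a sorted block with one row.

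For $0\le k\le7$ and $k+1\le l\le k+4$ we form a staircase matrix $A_{kl}$ with rows $V_k$ and columns $V_{l\bmod8}$. If $l\ge8$, add $2\pi$ to the directions of the column vertices. Give row $p$ the key $\theta(p)+\pi$ and column $q$ the key $\theta(q)$, and list the rows and columns by decreasing key. In case of a tie, put the row first if and only if $k<4$. This is a merge of two ordered lists and takes linear time. The entries are the distances.

If $l<k+4$, all rows precede all columns. If $k<4$, $p\in V_k$, and $q\in V_{k+4}$, then the pair appears in $A_{k,k+4}$ when $\theta(q)\le\theta(p)+\pi$, and in $A_{k+4,k+8}$ otherwise. So every pair of vertices from different arcs appears exactly once, and the sizes are as stated.

It remains to show that $A_{kl}$ is obtuse. Let $p,p',q',q$ be the vertices at positions $i<i'<j'<j$, respectively. Then

$$\theta(p')<\theta(p)<\theta(q)<\theta(q')\le\theta(p')+\pi .$$

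The segments $pq'$ and $p'q$ are the diagonals of a convex quadrilateral. The triangle inequality at their crossing point gives $a+d\le b+c$, and hence (T1) and (T2).

Now put $u=p-p'$, $z=q-p$, and $v=q'-q$. These are sums of consecutive edges, so their directions lie in $[\theta(p'),\theta(p))$, $[\theta(p),\theta(q))$, and $[\theta(q),\theta(q'))$, respectively. It follows that $z$ is a positive combination of $u$ and $v$. As $\langle g_z,z\rangle>0$, either $\langle g_z,u\rangle>0$ or $\langle g_z,v\rangle>0$. By (1), one of $c=\|z+u\|$ and $b=\|z+v\|$ exceeds $a=\|z\|$. This is (O). □

## 3. An $\Omega(n\log(K/n))$ Lower Bound for Selection in Convex Polygons

We first recall why the Monge inequality alone cannot give a nearly linear algorithm (compare [10]). Take $n$ points $(x_i,y_i)$ with distinct abscissae and $n$ lines $y=\alpha_jx+\beta_j$ with distinct slopes that have $\Omega(n^{4/3})$ incidences. When ordered by abscissa and slope, the matrix with entries $y_i-\alpha_jx_i-\beta_j$ satisfies the Monge inequality strictly. If it has $\nu$ negative entries, its $(\nu+1)$st smallest entry is zero. Slightly decreasing any one zero changes this answer and preserves the Monge inequality, so a deterministic algorithm must read all $\Omega(n^{4/3})$ zeros.

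For actual polygons we prove the following bound. The construction realizes geometrically the problem of selecting from sorted columns studied in [12].

**THEOREM 3.1.** *There is a constant $C$ with the following property. Let $Cn\le K\le\lceil\binom n2/2\rceil$. Every algebraic computation tree that finds the $K$th smallest Euclidean distance of a convex $n$-gon, given in boundary order, has depth $\Omega(n\log(K/n))$. The same holds for the $K$th largest distance.*

PROOF. Let $R$ be the desired rank counted from below, so that $R=K$ or $R=\binom n2+1-K$. Put

$$t=\lfloor K/(100n)\rfloor,\qquad g=\lfloor n/(10t)\rfloor,\qquad m=gt .$$

We take $C\ge10^4$. Since $K\le n^2/4$, we have $100\le t\le n/400$ and $n/11\le m\le n/10$. Call two points *near* if their distance is at most 1.

*The polygons.* Set $\phi_m=1/(6n)$. For $j=m-1,\dots,1$ choose $\phi_j\in(0,\phi_{j+1})$ so small that

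$$3n\sin\phi_j+\cos(\phi_{j+1}-\phi_j)<1.\tag{2}$$

Let $u_j=(\sin\phi_j,\cos\phi_j)$. For small $\varepsilon,\eta>0$, a *site* $k\in\{1,\dots,n\}$, and a real *slot* $s\in[-n,n]$, let $f(k,s)$ be the point of the parabola $\{(\xi,\eta\xi^2)\}$ with $\xi=3k-\varepsilon s$. Our polygon has $n-m$ stationary vertices, which are distinct points of the form $f(k,s)$, and $m$ moving vertices

$$q_j=f(k_j,y_j)+u_j,\qquad k_1\le\dots\le k_m,\qquad y=(y_1,\dots,y_m)\in[0,t]^m .$$

If $\varepsilon$ and $\eta$ are small enough, three statements hold for all $y$.

First, the points form a convex polygon whose cyclic order does not depend on $y$. To see this, set $\varepsilon=\eta=0$. For $l\ne j$,

$$\langle q_l-q_j,u_j\rangle=3(k_l-k_j)\sin\phi_j+\cos(\phi_l-\phi_j)-1<0 .$$

This follows from (2) if $l>j$, and from $k_l\le k_j$ if $l<j$. For a stationary vertex $p$ we have $\langle p-q_j,u_j\rangle\le3n\sin\phi_j-1<0$. These strict inequalities persist for small $\varepsilon,\eta$, so $q_j$ is the unique extreme point in direction $u_j$. For small $\eta>0$, the tangent to the parabola at a stationary vertex has all other points strictly above it. Thus every point is the unique extreme point in a direction independent of $y$.

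Second, points at different sites are not near, since their abscissae differ by more than 2. At a common site, any two stationary vertices are near, and so are any two moving vertices.

Third, $q_j$ is near $f(k_j,s)$ if and only if $s\le y_j$. Indeed, their difference is $u_j+\varepsilon(s-y_j)(1,\lambda)$, where $\lambda\to0$ uniformly as $\eta\to0$. Its squared length is

$$1+\varepsilon(s-y_j)\bigl[\,2\sin\phi_j+2\lambda\cos\phi_j+\varepsilon(s-y_j)(1+\lambda^2)\bigr],$$

and the expression in brackets is positive.

At every site that has a moving vertex we put stationary vertices in slots $1,\dots,t$. The other stationary vertices are called *spare*. Each has its own negative integer slot and may be put at any site. The number of near pairs is then

$$F+\sum_{j=1}^m\lfloor y_j\rfloor,$$

where $F$ depends only on the assignment of vertices to sites.

*Adjusting the rank.* We claim that some assignment has $F$ within $n$ of $F^*=R-mt/2$. Moving one spare vertex changes $F$ by less than $n$. It therefore suffices to fix the moving vertices and find two placements of the spare vertices, one with $F\le F^*$ and one with $F\ge F^*$.

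If $R=K$, put $t$ moving vertices at each of $g$ sites. There are $n-2m\ge4n/5$ spare vertices. If each is alone at its site, then $F=2g\binom t2\le mt\le F^*$. If they all share one site, then $F\ge\binom{n-2m}2\ge n^2/4\ge F^*$.

If $R=\binom n2+1-K$, put all moving vertices at one site. If each spare vertex is alone at its site, then $F=\binom t2+\binom m2\le n^2/100\le F^*$. If they all join the moving vertices, then $F=\binom n2-mt\ge R\ge F^*$. This proves the claim.

*Counting components.* Fix such an assignment and let $S=R-F$. Let $W$ be the set of $y\in[0,t]^m$ for which $\sum y_j=S$ and the $R$th smallest distance is at most 1. The last condition means that $\sum\lfloor y_j\rfloor\ge S$. Hence $W$ consists exactly of the integer points of $[0,t]^m$ with sum $S$.

We have $|S/m-t/2|\le11$. Start from a point of $W$ whose coordinates differ by at most 1, and pair up the coordinates. Within each pair we may transfer any integer amount between $0$ and $t/3$ without leaving $W$. So $W$ has at least $(t/3)^{\lfloor m/2\rfloor}$ connected components.

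A selection tree of depth $T$ yields a tree of depth $T+O(n)$ that decides membership in $W$. By Ben-Or's theorem [6], the latter depth is at least a positive constant times the logarithm of the number of components, less $O(m)$. Therefore $T\ge\gamma n\log t-O(n)$ for an absolute constant $\gamma>0$. For large enough $C$ this is $\Omega(n\log(K/n))$. □

## 4. A Linear Time Algorithm for the Partition Problem on Obtuse Matrices

Let $A$ be obtuse. We build a sorting tree from the leaves up, by merging adjacent intervals. An interval $G$ of positions is *closed* if

1. for every column $j$ after $G$, the entry $A(i,j)$ strictly increases as $i$ runs forward through the rows of $G$; and
2. for every row $i$ before $G$, the entry $A(i,j)$ strictly decreases as $j$ runs forward through the columns of $G$.

A single position is closed. If $X$ and $Y$ are adjacent closed intervals, then $A[X;Y]$ is sorted. So it is enough to ensure that every merge produces a closed interval.

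A pair $(X,Y)$ of adjacent intervals is *blocked* if both contain rows, some column comes after $Y$, and

$$A(i',j)\le A(i,j),$$

where $i$ is the last row of $X$, $i'$ is the first row of $Y$, and $j$ is the first column after $Y$. An interval is *hollow* if it contains both rows and columns and all its columns precede all its rows.

Testing whether a pair is blocked addresses only condition 1. The next lemma shows that (O) supplies condition 2, provided that the pair to the left is blocked.

**LEMMA 4.1.** *Let $X,Y$ be adjacent closed intervals such that $(X,Y)$ is not blocked.*

(a) *If $X$ begins at position 1, then $X\cup Y$ is closed.*

(b) *Suppose that $X$ is not hollow and that $(U,X)$ is blocked for some interval $U$ immediately before $X$. Then $X\cup Y$ is closed and not hollow.*

PROOF. We begin with condition 1. If $X$ or $Y$ has no row, or no column follows $Y$, the condition is inherited or vacuous. Otherwise let $i$ be the last row of $X$ and $i'$ the first row of $Y$. Since the pair is not blocked, $A(i,j)<A(i',j)$ for the first column $j$ after $Y$. By the contrapositive of (T1), the same inequality holds in every later column. As $X$ and $Y$ are closed, condition 1 follows. In case (a), condition 2 is vacuous.

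In case (b), let $r$ be the last row of $U$ and $r'$ the first row of $X$. Both exist because $(U,X)$ is blocked. If $X$ or $Y$ has no column, condition 2 is inherited. Otherwise let $j'$ be the last column of $X$ and $j$ the first column of $Y$. Since $X$ is not hollow, $r<r'<j'<j$. Since $j$ is the first column after $X$ and $(U,X)$ is blocked, $A(r',j)\le A(r,j)$. Property (O) now gives

$$A(r,j')>A(r,j).$$

By the contrapositive of (T2), the same inequality holds in every row before $r$, and so in every row before $X$. As $X$ and $Y$ are closed, condition 2 follows.

Finally, if $X$ has a column then $r'$ precedes a column of $X$, and in any case $r'$ precedes every column of $Y$. So $X\cup Y$ is not hollow. □

Like the procedure *REDUCE* of [3], the algorithm makes a single pass with a stack.

```
PARSE(A)
  start with an empty stack
  for s ← 1 to N do
    push the interval {s}
    while the stack holds at least two intervals, and the top two,
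          X and Y (with Y on top), are not blocked do
      create a node with children X and Y
      replace X and Y by X ∪ Y
  return the tree
```

**THEOREM 4.2.** *Every obtuse matrix of size $N\ge1$ has a sorting tree. PARSE finds one in $O(N)$ time, with at most $2N$ comparisons of entries.*

PROOF. The intervals on the stack partition $\{1,\dots,s\}$ in order. We claim that three invariants hold:

- every interval on the stack is closed;
- no interval other than the bottom one is hollow;
- every two consecutive intervals are blocked, except possibly the top two.

A push preserves them, because the preceding **while** loop has ended. When $X$ and $Y$ are merged, either $X$ is the bottom interval and Lemma 4.1(a) applies, or the invariants give the hypotheses of Lemma 4.1(b). So a merge preserves them too, and every block created is sorted.

When $s=N$, no column follows the top interval, so the top pair is never blocked. The merging then continues until a single tree remains.

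In $O(N)$ time we can tabulate the nearest row and the nearest column on each side of every position. Each test then takes constant time and at most one comparison. A test either causes one of the $N-1$ merges or ends one of the $N$ executions of the **while** loop. □

Applying *PARSE* to the matrices of Lemma 2.1, and dropping empty blocks, we obtain the structure theorem.

**THEOREM 4.3.** *In any fixed norm, the unordered pairs of vertices of a convex $n$-gon can be partitioned in $O(n)$ time into fewer than $9n$ sets $I\times J$, where $I$ and $J$ are disjoint arcs of consecutive vertices whose distances form a sorted block.*

## 5. Tight Bounds for Selection in Convex Polygons

The cost of selection depends on the shapes of the blocks as well as on their number, and the trees control these shapes. For a nonempty block $B$ with sides $m\le M$, define its *cost* to be

$$\kappa(B)=\log\binom{m+M}{m}\ \ge\ m\log(1+M/m)\ \ge\ m .$$

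Let $\kappa_T(B)$ be the cost obtained when each side longer than $T$ is shortened to $T$.

**LEMMA 5.1.** *For every integer $T\ge2$, the blocks of Theorem 4.3 satisfy $\sum_B\kappa_T(B)=O(n\log T)$. In particular, $\sum_B\kappa(B)=O(n\log n)$.*

PROOF. The one-row blocks of Lemma 2.1 contribute at most $n\log(T+1)$. Now consider a sorting tree with $N$ leaves. If the children of a node have $x$ and $y$ leaves, the sides of its block are at most $x$ and $y$. Call a node *small* if it has at most $T$ leaves, and *large* otherwise.

In a subtree with $z$ leaves, the product of $\binom{x+y}{x}$ over the internal nodes telescopes to $z!$. Summing over the maximal small subtrees, we see that the small nodes contribute at most $N\log T$.

A large node that has a small child with $x$ leaves contributes at most $\log\binom{x+T}x\le x\log(2T)$. These children have disjoint leaf sets, so such nodes contribute at most $N\log(2T)$.

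Fewer than $N/T$ nodes have two large children, and each contributes at most $2T$. The total for the tree is thus $O(N\log T)$, and the sizes $N$ sum to $8n$. □

In the rest of this section every block is oriented so that its entries $B(i,j)$ increase with both indices. Positions beyond its last row or column hold $+\infty$. Ties are broken lexicographically by block number, row, and column, so all entries are distinct. To select from the top, negate the entries.

The next lemma is due to Frederickson and Johnson [13]. We include a proof of the form we need.

**LEMMA 5.2.** *The $K$th smallest entry of a collection of nonempty sorted blocks can be found deterministically in time $O(\sum_B\kappa(B))$.*

PROOF. Extend each block with infinite entries, and transpose it if necessary, so that it has $2^\alpha$ rows and $2^\beta$ columns with $\alpha\le\beta$ and each side is less than doubled. Then $2^\alpha(1+\beta-\alpha)=O(\kappa(B))$.

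For $0\le k\le\alpha+\beta$, put $j=\alpha+\beta-k$ and $\lambda=\min(\alpha,\lfloor j/2\rfloor)$. Cut the block evenly into a $2^\lambda\times2^{j-\lambda}$ grid of *$k$-cells*. A $k$-cell has $2^k$ entries, its minimum and maximum lie at corners, and for $k>0$ it is the union of two $(k-1)$-cells.

A threshold *splits* a cell if the cell has entries on both sides of it. At most one cell on each diagonal of the grid is split, which gives at most $2^{\lceil j/2\rceil+1}$ split cells when $j<2\alpha$. When $j\ge2\alpha$, each cell lies in one row, so at most $2^\alpha$ cells are split. Let $\sigma_k$ be the sum of these bounds over all blocks with at least $2^k$ entries. Then $\sum_k\sigma_k=O(\sum_B\kappa(B))$.

The algorithm runs in phases, with $k$ decreasing from the largest value of $\alpha+\beta$. In phase $k$ it holds a set of *live* $k$-cells. The blocks with fewer than $w=2^k$ entries are *waiting*; let them have $D_k$ entries in all. The invariant is that the desired entry $z$ is the $K$th smallest among the entries of the live cells and waiting blocks, where $K$ is updated as we go. Initially the largest blocks are live. A phase with $k>0$ has three steps.

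1. Let $j^+=\lceil K/w\rceil$. If at least $j^+$ cells are live, find the $j^+$th smallest of their maxima, $y$. At least $K$ entries are at most $y$, so $z\le y$. Discard the cells whose minima exceed $y$. In either case at most $j^++\sigma_k$ cells remain.

2. Let $j^-=\lceil(K-D_k)/w\rceil$. By the invariant, at least $j^-$ cells are live. If $j^-\ge1$, find the $j^-$th smallest of their minima, $x$. At most $(j^--1)w+D_k<K$ entries are less than $x$, so $z\ge x$. Discard the cells whose maxima are less than $x$, and decrease $K$ by $w$ for each. In either case at least $j^--1-\sigma_k$ cells are discarded.

3. Halve the remaining cells, and make the blocks with $2^{k-1}$ entries live.

In phase 0 no blocks are waiting and the cells are single entries, so we select directly.

With linear time selection [7], a phase takes time linear in the number of cells it handles, plus a constant. At most $2\sigma_k+D_k/2^k+2$ cells survive step 2. Each block contributes at most 1 to $\sum_kD_k/2^k$, and the number of phases is $O(\max_B\kappa(B))$. The time bound follows. □

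Lemmas 5.1 and 5.2 already give $O(n\log n)$ time for every rank. For smaller $K$ we first trim the blocks, adapting the cutting step of [12].

**THEOREM 5.3.** *In any fixed norm, the $K$th smallest or $K$th largest distance of a convex $n$-gon can be found deterministically in $O(n\log(2+K/n))$ time.*

PROOF. Compute the blocks of Theorem 4.3, and let $z$ be the desired entry. Let $n_0$ be the least power of 2 with $n_0\ge9n$. Let $t$ be the least power of 2 with $t\ge2$ and $tn_0\ge2K$.

We retire the blocks in rounds $r=0,1,\dots,\log n_0$. At most $n_0/2^r$ blocks enter round $r$. Put $c=t2^r$, and for each of these blocks compute

$$v_B=\min\{B(i,j):\ i\text{ and }j\text{ are powers of 2 and }ij=c\}.$$

Keep the $\lfloor n_0/2^{r+1}\rfloor$ blocks with the smallest $v_B$, or all of them if there are fewer, and retire the others. After the last round all blocks are retired. The rounds take time $O(\sum_r(n_0/2^r)(r+\log t))=O(n\log t)$.

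A retired block has $v_B>z$. Otherwise more than $n_0/2^{r+1}$ blocks would each contain at least $c$ entries not exceeding $z$, and there would be more than $tn_0/2\ge K$ such entries.

Suppose that $B$ is retired in round $r$ and that $B(i,j)\le z$. Round $i$ and $j$ down to powers of 2. Their product is then less than $c$, since otherwise $v_B\le B(i,j)$. So this product is at most $c/2$, and $ij<2c$. With $h=\lfloor\sqrt{2c}\rfloor$, we replace $B$ by its intersections with

$$[1,h]\times[1,2c]\qquad\text{and}\qquad[h+1,2c]\times[1,h].$$

The resulting pieces are disjoint sorted blocks, and together they contain the $K$ smallest entries. We apply Lemma 5.2 to the nonempty pieces.

It remains to add up their costs. If $2^r\le t^2$, each piece of $B$ costs at most $\kappa_{2t^3}(B)$. By Lemma 5.1 these pieces cost $O(n\log t)$ in all. In any round a piece costs $O(\sqrt c\log c)=O(c^{2/3})$, so the other pieces cost

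$$O\Bigl(\sum_{2^r>t^2}\frac{n_0}{2^r}\,(t2^r)^{2/3}\Bigr)=O(n_0).$$

Since $t=O(2+K/n)$, the theorem follows. □

Once $z$ is known, the entries not exceeding it can be read off each block in time proportional to their number, plus a constant. Hence the $K$ closest pairs, or the $K$ farthest pairs, can be listed in arbitrary order in $O(n+K)$ deterministic time.

## 6. Applications of the Matrix-Partitioning Algorithm

The partition does not depend on a rank or a threshold, so it can be reused for other questions about distances. Section 6.1 treats the graph of pairs within a given distance, and Section 6.2 bounds the number of pairs at exactly a given distance. Section 6.3 extends selection to point sets that are not in convex position.

### 6.1. Unit-Disk Graphs and Bottleneck Problems

For $\delta>0$, let $G_\delta$ be the graph that joins two vertices of the polygon when their distance is at most $\delta$. A *fan* is the set of edges joining one vertex to all the vertices of an arc.

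**THEOREM 6.1.** *For a convex $n$-gon in any fixed norm, the edges of $G_\delta$ can be partitioned into $O(n\log n)$ fans in $O(n\log n)$ time. Given real weights on the vertices, the total weight of the neighbors of every vertex can be computed within the same bound.*

PROOF. Regard a block as having $m$ rows and $M\ge m$ columns. In each row the entries not exceeding $\delta$ form a prefix, which is a fan. The lengths of the prefixes are monotone, so we find each from the previous one by doubling search. By concavity of the logarithm this takes $O(m\log(2+M/m))=O(\kappa(B))$ time. Lemma 5.1 bounds both the total time and the number of fans.

For each fan we add the weight of its arc to the total of its center, and the weight of its center to the total of every vertex in its arc. With prefix sums and a difference array, this takes constant time per fan and $O(n)$ further time. □

In particular, all degrees of $G_\delta$ can be found in $O(n\log n)$ time, compared with $O(n^{4/3})$ for general Euclidean point sets [11].

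Next, suppose that the optimum of a problem on a convex polygon is an intervertex distance, and that a candidate value can be tested in time $D$. Binary search on the rank, using Theorem 5.3, finds the optimum in $O(n\log^2n+D\log n)$ time. For the Euclidean discrete $k$-center problem, Tkachenko and Wang [19] give a test with $D=O(kn\log n)$. Their bound of $O(\min\{n^{4/3}\log n+kn\log^2n,\ k^2n\log^2n\})$ therefore improves to $O(kn\log^2n)$.

### 6.2. Unit Distances

A sorted block contains a given value at most once in each row and each column. Lemma 5.1 thus implies Füredi's bound. A closer count halves the leading constant of [4].

**THEOREM 6.2.** *In any norm, the vertices of a convex $n$-gon determine at most*

$$\tfrac12n\log n+\tfrac12n\sqrt{\log n}+7n$$

*unit distances.*

PROOF. We count over the parts of Lemma 2.1. The one-row blocks contribute at most $n$.

Consider a matrix in which all rows precede all columns. At a node with a nonempty block, either the left child contains only rows or the right child contains only columns. The number of unit entries in the block is at most the number of leaves of that child. Each such child is a maximal subtree containing only one kind of position, so these children are disjoint. The 24 matrices of this kind therefore contribute at most $6n$.

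Now take one of the other eight matrices, of size $N\ge1$. Let the children of a node have $x$ and $y$ leaves, of which fractions $\rho$ and $\rho'$ are rows. Put $\mu=xy/(x+y)$ and $\Delta=\rho-\rho'$. The number of unit entries in its block is at most

$$\min\bigl(\rho x,(1-\rho')y\bigr)\le\frac y{x+y}\,\rho x+\frac x{x+y}\,(1-\rho')y=\mu+\mu\Delta .$$

The binary entropy function satisfies $H(p)\ge4p(1-p)$, so

$$4\mu\le(x+y)\log(x+y)-x\log x-y\log y .$$

Summing over the tree gives $\sum\mu\le\frac14N\log N$.

For a node with $r$ rows and $c$ columns among its leaves, let $\Phi=rc/(r+c)$. A direct calculation shows that $\Phi$ at a node exceeds the sum of its values at the two children by exactly $\mu\Delta^2$. As $\Phi$ vanishes at the leaves, $\sum\mu\Delta^2\le N/4$. The Cauchy–Schwarz inequality then gives $\sum\mu\Delta\le\frac14N\sqrt{\log N}$. The eight sizes are each at most $n$ and sum to $2n$, which completes the count. □

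### 6.3. Several Convex Polygons

In this subsection the norm is Euclidean. The polygons may be disjoint, nested, or crossing.

**THEOREM 6.3.** *Suppose that $n$ points are given as the vertices of $h$ convex polygons, where a single point or a segment also counts as a polygon. Then the Euclidean distance of any given rank can be found deterministically in $O(hn\log n)$ time.*

PROOF. Consider two of the polygons, with $N$ vertices in all. We show that the distances between them can be partitioned in $O(N\log N)$ time into sorted blocks of total cost $O(N\log N)$. Summing over all pairs of polygons, adding the blocks of each polygon, and applying Lemma 5.2 then proves the theorem.

If one of the two has fewer than three vertices, use blocks with one entry. Otherwise cut each polygon into eight arcs as in Lemma 2.1, and take a nonempty arc $X$ of the first and a nonempty arc $Y$ of the second. Say that a point is *inside* $X$ if it lies strictly to the left of the line of every edge leaving a vertex of $X$, and similarly for $Y$. This can be tested by binary search.

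Let $p$ be a vertex of $X$ other than its first and last, with incoming edge vector $e$ and outgoing edge vector $e'$. Suppose that a point $q$ is at least as far from $p$ as from both neighbors of $p$. Expanding the squared distances gives

$$\langle q-p,e\rangle<0<\langle q-p,e'\rangle .$$

So the direction of $q-p$ lies between the inner normals of $e$ and $e'$, and it makes an acute angle with the inner normal of every edge leaving a vertex of $X$. Since $p$ lies on or to the left of each of these edge lines, $q$ is inside $X$.

Consequently, if $q$ is not inside $X$, its distances along $X$ consist of a strictly decreasing run followed by a strictly increasing run, either of which may be empty. Binary search locates the division. The same holds with the roles of the arcs exchanged.

Let $X'$ be the set of vertices of $X$ inside $Y$, and $Y'$ the set of vertices of $Y$ inside $X$. By the preceding paragraph, the pairs in $(X\setminus X')\times Y$ and in $X'\times(Y\setminus Y')$ fall into $O(N)$ sorted blocks with one row or one column. Each costs $O(\log N)$.

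The remaining pairs are those of $X'\times Y'$. For $p\in X'$, consider the line of the edge leaving $p$. All points of $X'\cup Y'$ lie strictly to its left, except for $p$ and possibly its successor. So $p$ is a vertex of the convex hull of $X'\cup Y'$, and by symmetry so is every point of $Y'$. If there are fewer than three points, at most one pair remains. Otherwise we compute this hull and apply Theorem 4.3 to it. We replace each resulting block $I\times J$ by

$$(I\cap X')\times(J\cap Y')\qquad\text{and}\qquad(I\cap Y')\times(J\cap X').$$

These blocks are sorted, and neither costs more than $I\times J$. Their sides are intervals in the cyclic lists of $X'$ and $Y'$ around the hull, so prefix counts give constant time access to their entries. By Lemma 5.1 their total cost is $O(N\log N)$. □

This improves on the general $O(n^{4/3})$ bound whenever $h=o(n^{1/3}/\log n)$. One may, for example, take the polygons to be the convex layers of the point set.
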